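# Limits of Fixed Tolling for Heterogeneous Mixed-Autonomy Networks with Nonlinear Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls that distinguish human-driven from autonomous vehicles can make every equilibrium socially optimal if latencies are affine, or if autonomy multiplies all road capacities by the same factor. We show that without these assumptions, fixed tolls cannot guarantee even a constant-factor approximation. Let $k$ bound the ratio between the congestion effects of the two vehicle types on a road. For every latency degree $\sigma>1$, we construct networks with many source-destination pairs in which *every* choice of fixed tolls leaves a Wardrop equilibrium whose total delay exceeds the optimum by a power of $k$. For $\sigma\ge2$ the factor is $\Omega(k^{(\sigma-1)/3})$, which is linear in $k$ for the usual quartic latencies. A smaller positive power persists when autonomous vehicles never take more space than human-driven ones. On parallel roads, in contrast, the loss is bounded independently of $k$, and its worst-case order is $\sigma/\log\sigma$.

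## I. INTRODUCTION

Autonomous vehicles can raise road capacity by keeping short headways, but the gain varies from road to road. A network that they share with human drivers may then have several equilibria with very different total delays. A planner who cannot choose among them needs tolls under which all equilibria are efficient.

Lazar, Coogan, and Pedarsani [1] found such tolls for parallel roads with affine latencies. They also showed that a toll common to both vehicle types can be arbitrarily inefficient. They proposed extending their scheme to higher-order latencies and to networks with several source-destination pairs. The second extension was achieved in [3] for affine latencies.

We show that the two extensions cannot be combined, even approximately. The obstruction is a feedback loop: when one vehicle type concentrates on a few routes, it tilts the route costs of the other type, which then concentrates as well. Fixed tolls can cancel some values of the tilt, but not all of them.

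We prove the following.

- For every degree $\sigma>1$, there are multicommodity networks with two vehicle types in which all fixed tolls leave an equilibrium that is worse than optimal by a power of the asymmetry $k$.
- This remains true, with a smaller power, if autonomy never reduces the capacity of a road.
- On parallel roads, tolls guarantee a factor that depends only on $\sigma$, and its order as $\sigma\to\infty$ cannot be improved.

**Previous Work.** Marginal cost tolls are optimal for one vehicle type [6], and for several types when the social cost is strictly convex [7]. Mixed autonomy generally violates this convexity. The tolls of [1] were extended to many vehicle types in [2], and [3, Theorem 1] gives optimal tolls for all networks with affine latencies.

For polynomial latencies, Mehr and Horowitz [4] show that fixed marginal cost tolls make the optimum an equilibrium. They prove that all equilibria are then optimal in homogeneous networks, and note that these particular tolls may fail in heterogeneous ones. Without tolls, the Price of Anarchy has order $k^\sigma$ [5].

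The lower bounds in [1]–[4] concern undifferentiated tolls or marginal cost tolls. To our knowledge, no unbounded lower bound against all fixed differentiated tolls was known for two vehicle types.

We use several standard ideas. Our existence argument is in the spirit of Krasnosel'skii's cone expansion theorem [9], and our network is a random lift [10] of a smaller game. Perturbing costs so that few roads are shared appears in Milchtaich [11].

## II. MODEL

A network is a directed graph whose edges are roads. A *commodity* has a source, a destination, a fixed nonatomic demand, and a vehicle type, either human-driven ($\mathrm h$) or autonomous ($\mathrm a$). It may use any path from its source to its destination. We write $[n]=\{1,\dots,n\}$.

Road $e$ carries flows $f_e^{\mathrm h},f_e^{\mathrm a}$ and has the Bureau of Public Roads latency used in [1], with its constants combined:
$$\ell_e(f)=t_e+\big(w_e^{\mathrm h}f_e^{\mathrm h}+w_e^{\mathrm a}f_e^{\mathrm a}\big)^\sigma. \tag{1}$$
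Here $\sigma>1$ and $t_e\ge0$. The weights are either both zero or both positive, and in the latter case the road is *congestible*.

The network has *asymmetry at most $k$* if $w_e^{\mathrm h}/w_e^{\mathrm a}\in[1/k,k]$ on every congestible road. The asymmetry is *one-sided* if all these ratios are at least $1$. A road is *mixed* if it carries both types.

The social cost is $C(f)=\sum_e(f_e^{\mathrm h}+f_e^{\mathrm a})\ell_e(f)$, and $C^*$ is its minimum over feasible routings.

**Equilibria.** A vehicle of type $X$ pays $\ell_e(f)+\tau_e^X$ on road $e$. The *fixed tolls* $\tau_e^X$ are arbitrary real constants, chosen with full knowledge of the network and demands. A routing is a *Wardrop equilibrium* if every commodity uses only its cheapest paths.

We use the following consequence of Brouwer's theorem [12]. If each commodity has finitely many paths, and path costs are arbitrary continuous functions of the path flows, then an equilibrium exists.

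## III. EFFICIENCY UNDER THE BEST TOLLS

We first treat parallel roads, where nonlinearity causes only a bounded loss. We then construct the networks in which the loss is unbounded.

**Parallel roads.** Let
$$\xi(\sigma)=\max_{0\le r\le1}\,(r-r^{\sigma+1})=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}.$$
The quantity $1/(1-\xi(\sigma))$ is the Price of Anarchy for one vehicle type [8], and is asymptotic to $\sigma/\ln\sigma$.

**Theorem 1.** *Let $\sigma>1$.*

*(a) Every network of parallel congestible roads has fixed tolls with a unique equilibrium, whose cost is at most $C^*/(1-\xi(\sigma))$.*

*(b) There is a two-road network with one-sided asymmetry in which all fixed tolls leave an equilibrium of cost at least $\sigma C^*/(1+4\ln\sigma)$.*

*Proof.* (a) Take an optimal routing with as few positive entries as possible. Changing the flows on road $e$ by $\alpha_e(w_e^{\mathrm a},-w_e^{\mathrm h})$ preserves its latency. If three roads were mixed, some nonzero choice of their three coefficients would preserve both demands. The cost is affine along this direction, hence constant by optimality, and we could move until an entry vanishes. So at most two roads are mixed.

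Suppose that two are, with total flows $x_1,x_2$ and latencies $\ell_1\ge\ell_2$. Put $r=x_2/(x_1+x_2)$ and $\lambda=\min\{\ell_1,r^{-\sigma}\ell_2\}$. We unmix one of these roads.

- If $\lambda=\ell_1$, exchange vehicles between the roads so that the latency of road 1 stays fixed. Choose the direction in which the latency of road 2 does not rise, and stop when an entry vanishes.
- If $\lambda<\ell_1$, choose a type with $f_1^X\le(x_1/x_2)f_2^X$ and move all of it from road 1 to road 2. The latency of road 2 becomes at most $r^{-\sigma}\ell_2=\lambda$.

In both cases the new cost on the two roads is at most $x_1\ell_1+x_2\lambda$. Since $\ell_2\ge r^\sigma\lambda$ and $\ell_1\ge\lambda$, the old cost divided by the new one is at least
$$\frac{(1-r)\ell_1+r^{\sigma+1}\lambda}{(1-r)\ell_1+r\lambda}\ \ge\ 1-r+r^{\sigma+1}\ \ge\ 1-\xi(\sigma).$$
Thus some routing $g$ has at most one mixed road and satisfies $C(g)\le C^*/(1-\xi(\sigma))$.

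Now apply the tolls of [1] to $g$. For a constant $\mu$, charge type $X$ the amount $\mu-\ell_e(g)$ where $g_e^X>0$, and a prohibitive amount elsewhere. Let $f$ be an equilibrium and put $\delta_e=\ell_e(f)-\ell_e(g)$.

If $f^X\ne g^X$, then type $X$ gains flow on some road $e$ and loses flow on some road $e'$. Equilibrium gives $\delta_e\le\delta_{e'}$. On a road that is not mixed in $g$, latency changes in the same direction as flow. Hence one of $e,e'$ is the mixed road, and there the flow of $X$ and the latency change in strictly opposite directions. This holds for every type whose routing changes, which contradicts the monotonicity of (1). So $f=g$.

(b) Let the autonomous demand be $1$ and the human demand be a small $\varepsilon>0$. Write $y_e=f_e^{\mathrm h}/\varepsilon$, and take
$$\ell_1=1+\sigma(y_1+\varepsilon f_1^{\mathrm a})^\sigma,\qquad \ell_2=(y_2+f_2^{\mathrm a})^\sigma.$$
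If $\tau_1^{\mathrm h}-\tau_2^{\mathrm h}\ne\tau_1^{\mathrm a}-\tau_2^{\mathrm a}$, the two types cannot both be indifferent, so every equilibrium has at most one mixed road. Any other tolls are a limit of such tolls. By compactness, they also have an equilibrium with at most one mixed road.

With $x=f_1^{\mathrm a}$, the social cost is at least
$$x(1+\sigma y_1^\sigma)+(1-x)(y_2+1-x)^\sigma.$$
This is at least $1$ if $x\in\{0,1\}$ or $y_2=1$. If $y_1=1$, it equals $(\sigma+1)x+(1-x)^{\sigma+1}\ge1$. So some equilibrium costs at least $1$.

For comparison, put $\eta=(\ln\sigma)/\sigma$ and route $x=2\eta$, $y_2=\eta$. Since $(1-\eta)^\sigma<1/\sigma$, as $\varepsilon\to0$ the cost tends to
$$2\eta\big(1+\sigma(1-\eta)^\sigma\big)+(1-2\eta)(1-\eta)^\sigma<4\eta+1/\sigma.\qquad\blacksquare$$

**General networks.** Our main result shows that no bound independent of $k$ holds in general.

**Theorem 2.** *For every $\sigma>1$ there is $c_\sigma>0$ such that the following hold for all $k\ge1$.*

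*(a) There is an acyclic multicommodity network with latencies (1) and asymmetry at most $k$ in which all fixed tolls leave an equilibrium $f$ with*
$$C(f)/C^*\ \ge\ c_\sigma\,k^{(\sigma-1)/\max\{3,\,5-\sigma\}}.$$

*(b) There is such a network with one-sided asymmetry at most $k$ if the bound is replaced by*
$$C(f)/C^*\ \ge\ c_\sigma\,k^{\sigma(\sigma-1)/(8\sigma+4)}.$$

One construction gives both parts. Throughout, $X$ denotes one vehicle type and $Y$ the other. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\sigma$ unless stated otherwise.

**The construction.** The parameters are positive integers $D_X$ and positive reals $\theta_X,d_X,\kappa_X$. Set $\nu=\min\{1,\sigma-1\}$ and
$$m_X=384D_X^2\,\theta_X/\theta_Y,\qquad N_X=m_XD_X,\qquad \gamma_X=8\theta_X(4m_X)^{\sigma-1}. \tag{2}$$
We require that $m_X$ be an integer, and that
$$\kappa_X\ge N_X,\qquad \kappa_X\ge b\,N_XD_X^{-\nu}\max\{D_Y,\theta_X/\theta_Y\}, \tag{3}$$
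where $b=4\sigma8^\sigma\sup_{y\ge0}(2+y^{\sigma-1})e^{3-y}$. Let $\beta_0^X=1$ and $\beta_r^X=1/N_X$ for $r\in[N_X]$. These weights sum to $2$.

We first define a *template*, in which routes are simply sets of roads. Type $X$ has routes $1,\dots,N_X$. For each $i\in[N_X]$ and $r\in\{0,\dots,N_Y\}$ there is a road $(X,i,r)$. It lies on route $i$ of type $X$ and on every route $j\ge r$ of type $Y$. Its latency is
$$\beta_r^Y\gamma_X\left(\frac{f^X}{d_X}+\frac{f^Y}{\kappa_Xd_Y}\right)^\sigma. \tag{4}$$
Thus each route of $Y$ meets every route of $X$, and routes with larger indices meet them more.

To turn the template into a network, choose integers $T$ and $n$.

1. For each template road, create $T$ *layers*. Each layer consists of $n$ vertex-disjoint copies of the road, with latency (4) divided by $T$. Order all layers arbitrarily.
2. Create $n$ commodities of each type, each with its own source and destination.
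3. For each layer, and each template route through its road, choose an independent uniformly random bijection from the commodities of that route's type to the copies in the layer.
4. For each commodity $q$ and each template route $j$ of its type, join the source of $q$, the assigned copies in layer order, and the destination of $q$. Use new directed roads of zero latency for these connections. This path is the *designated route* $(q,j)$.

The resulting network is acyclic. A *profile* $p$ puts flow $d_Xp_{q,j}$ on each designated route of type $X$, where $p_{q,j}\in[0,1]$. Let $L_{q,j}(p)$ be the latency of this route. Let $\bar L_{q,j}(p)$ be its expectation over the bijections, with $p$ held fixed.

**Lemma 1.** *For every $\varepsilon>0$, one can choose $T$, $n$, and the bijections so that:*

*(i) all but at most $n/8$ commodities have no paths other than their designated routes;*

*(ii) for every profile $p$, all but at most $n/8$ commodities $q$ satisfy*
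$$\sum_j|L_{q,j}(p)-\bar L_{q,j}(p)|\le\varepsilon. \tag{5}$$

*Proof.* Let $R=N_{\mathrm h}+N_{\mathrm a}$, and let $K$ be a sufficiently large constant depending only on the template.

For (ii), fix $p$ and signs $\zeta_{q,j}\in\{\pm1\}$. The variable
$$F=\sum_{q,j}\zeta_{q,j}(L_{q,j}-\bar L_{q,j})$$
has mean zero. Exchanging two values of one bijection affects only two roads, so it changes $F$ by at most $K/T$. Reveal the at most $KTn$ values of the bijections one at a time. The resulting martingale has increments at most $K/T$, and Azuma's inequality (see [13]) gives
$$\Pr(F\ge\varepsilon n/16)\le\exp\!\big(-\varepsilon^2Tn/(512K^3)\big).$$

Each $L_{q,j}$ and $\bar L_{q,j}$ is $K$-Lipschitz in the maximum norm. Hence there is $M$, independent of $T$ and $n$, such that rounding each coordinate of $p$ to one of $M$ values changes $\sum_{q,j}|L_{q,j}-\bar L_{q,j}|$ by at most $\varepsilon n/16$.

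There are $(2M)^{nR}$ choices of a rounded profile and signs. Fix $T$ so large that the union bound over them tends to zero as $n\to\infty$. With probability tending to one, $\sum_{q,j}|L_{q,j}-\bar L_{q,j}|\le\varepsilon n/8$ for all profiles simultaneously. This implies (ii).

For (i), let $\Lambda$ be the number of layers, which is now fixed. Form a bipartite multigraph on the commodities and congestible roads, with an edge from $q$ to $e$ for each designated route of $q$ through $e$.

A path for $q$ that is not designated must switch between designated routes, and it does so at no more than $\Lambda$ roads. These switches give a closed walk from $q$ of length at most $2\Lambda$ in the multigraph. The walk visits the first switching road exactly once, entering and leaving by different edges. Hence the ball of radius $\Lambda$ around $q$ contains a cycle.

All degrees are bounded independently of $n$, so exploring this ball reveals a bounded number of values of the bijections. Each leads to an already discovered vertex with probability $O(1/n)$, where the constant may depend on the template and on $T$. The expected number of commodities with an additional path is therefore bounded. By Markov's inequality, (i) also holds with probability tending to one. $\blacksquare$

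Fix such a network with $\varepsilon=\min\{\theta_{\mathrm h},\theta_{\mathrm a}\}/2$. Give zero demand to the exceptional commodities in (i). The others are *active*, and have demand $d_X$ according to their type. Feasible routings are now exactly the profiles in which $p_q$ is a probability vector for active $q$ and is zero otherwise.

We measure how concentrated a commodity of type $X$, and the type as a whole, are by
$$s_q=\gamma_X\sum_jp_{q,j}^\sigma,\qquad s_X=\frac1n\sum_{q\text{ of type }X}s_q.$$

**Route latencies.** Fix a feasible profile. Let $P_j^X$ have the law of $p_{q,j}$ for a uniformly random commodity $q$ of type $X$, with all these variables independent. Put
$$Z_r^X=\sum_{j\ge r}P_j^X,\qquad G_X(y)=\gamma_X\sum_i\mathbb E\big(P_i^X+y/\kappa_X\big)^\sigma.$$
Then $G_X(0)=s_X$.

On any road of a given designated route, the other template routes contribute flow from independent uniformly random commodities. For $q$ of type $X$, this gives
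$$\bar L_{q,j}=\gamma_X\sum_{r=0}^{N_Y}\beta_r^Y\,\mathbb E\Big(p_{q,j}+\frac{Z_r^Y}{\kappa_X}\Big)^\sigma+\sum_{r=0}^{j}\beta_r^X\,\mathbb E\,G_Y\big(Z_r^X-P_j^X+p_{q,j}\big). \tag{6}$$

The next lemma shows that, when $s_Y$ is not too large, the second sum is close to $(1+j/N_X)s_Y$. In this sense $s_Y$ is the slope of the route costs faced by type $X$. Let
$$\omega_X=\min\{\theta_X/(4D_Y),\ \theta_Y\}.$$

**Lemma 2.** *Let $P_1,\dots,P_{N_X}$ be random variables in $[0,1]$ with $\sum_i\mathbb EP_i\le1$. Put $G(y)=\gamma_X\sum_i\mathbb E(P_i+y/\kappa_X)^\sigma$, and assume $G(0)\le8\theta_X$. Let $Z$ be a sum of independent variables in $[0,1]$ with $\mathbb EZ\le1$. Then, for $x\in[0,1]$,*
$$0\le\mathbb EG(Z)-G(0)\le\omega_X,\qquad 0\le\mathbb EG(Z+x)-\mathbb EG(Z)\le\omega_Xx.$$

*Proof.* We omit the subscript $X$. If $\sigma\le2$, concavity gives $\sum_i\mathbb EP_i^{\sigma-1}\le N^{2-\sigma}$. If $\sigma\ge2$, we use $P_i^{\sigma-1}\le m^{2-\sigma}P_i+mP_i^\sigma$ together with $\sum_i\mathbb EP_i^\sigma\le(4m)^{1-\sigma}$. In both cases,
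$$\sum_i\mathbb EP_i^{\sigma-1}\le2m^{2-\sigma}D^{1-\nu}.$$
Since $\kappa\ge N$, we also have $N\kappa^{1-\sigma}\le N^{2-\sigma}\le m^{2-\sigma}D^{1-\nu}$. By (2) and (3),
$$G'(y)\le\frac{\sigma2^{\sigma-1}\gamma}{\kappa}\Big(\sum_i\mathbb EP_i^{\sigma-1}+N(y/\kappa)^{\sigma-1}\Big)\le\sigma8^\sigma\,\frac{\theta ND^{-\nu}}{\kappa}\,(2+y^{\sigma-1})\le\omega e^{y-3}.$$
A variable $V\in[0,1]$ satisfies $\mathbb Ee^V\le\exp((e-1)\mathbb EV)$, so $\mathbb Ee^Z\le e^2$. Integrating the bound on $G'\ge0$ proves both claims. $\blacksquare$

**Tolls cancel few slopes.** We next consider one commodity, with $N=mD$ routes and route tolls $\tau\in\mathbb R^N$. Fix $U,\Delta>0$. Call a slope $z$ *flat* if there are $u\in\mathbb R^N$ with $\|u\|_1\le U$ and $v\in[0,\Delta/2]^N$ such that
$$j\ \longmapsto\ \tau_j+u_j+\frac1N\sum_{r=1}^j(z+v_r) \tag{7}$$
has at least $4m$ minimizers in $[N]$.

**Lemma 3.** *If $m\Delta\ge8UD$, then any set of flat slopes at mutual distance at least $\Delta$ has at most $D$ elements.*

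*Proof.* Fix vectors $u,v$ for each flat slope $z$, and let $\phi(z)$ be the $m$-th smallest minimizer of (7). Consider flat slopes $z$ and $z'\ge z+\Delta$, with vectors $(u,v)$ and $(u',v')$.

Among the $m$ smallest minimizers at $z$, choose $i$ with $|u_i|+|u_i'|\le2U/m$. Among the $m$ largest minimizers at $z'$, choose $j$ with the same property. Then $i\le\phi(z)$ and $j>\phi(z')+2m$.

Route $i$ is no worse than $j$ at $z$, and $j$ is no worse than $i$ at $z'$. Adding these two inequalities cancels the tolls. If $j>i$, we obtain
$$\frac{(j-i)\Delta}{2N}\ \le\ \frac1N\sum_{r=i+1}^j(z'-z+v_r'-v_r)\ \le\ \frac{4U}m.$$
So in all cases $j-i\le8UD/\Delta\le m$, and therefore $\phi(z')<\phi(z)-m$. Since $\phi$ takes values in $[mD]$, there are at most $D$ such slopes. $\blacksquare$

**A concentrated equilibrium.** We can now close the feedback loop.

**Proposition 1.** *In the network above, every choice of fixed tolls has an equilibrium with $s_{\mathrm h}>\theta_{\mathrm h}$ or $s_{\mathrm a}>\theta_{\mathrm a}$.*

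*Proof.* Let $\tau_{q,j}$ be the total toll on route $(q,j)$. Apply Lemma 3 to each commodity of type $X$, with
$$U=24\theta_X,\qquad \Delta=\theta_Y/(2D_X).$$
Its hypothesis holds by (2). Of the $2D_X$ slopes $\theta_Y+\Delta,\theta_Y+2\Delta,\dots,2\theta_Y$, at most half are flat for any one commodity. Hence some
$$z_X\in(\theta_Y,2\theta_Y]$$
is flat for at most $n/2$ commodities of type $X$. The numbers $z_{\mathrm h},z_{\mathrm a}$ depend on the tolls but not on the routing.

Define the continuous function
$$\delta(p)=\max\big\{0,\ \min\{z_{\mathrm h}-s_{\mathrm a}(p),\ z_{\mathrm a}-s_{\mathrm h}(p)\}\big\}.$$
Consider the auxiliary game in which route $(q,j)$ of type $X$ costs
$$\tau_{q,j}+L_{q,j}(p)+\delta(p)\,j/N_X. \tag{8}$$
These costs are continuous, so the game has an equilibrium $p$. If $\delta(p)=0$, then $p$ is an equilibrium of the original game, and $s_Y\ge z_X>\theta_Y$ for one of the types. It remains to rule out $\delta(p)>0$.

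Suppose that $\delta=\delta(p)>0$. For one of the types $X$,
$$s_Y+\delta=z_X,\qquad s_Y<2\theta_Y,\qquad s_X<2\theta_X. \tag{9}$$
Let $q$ be an active commodity of type $X$ that satisfies (5) and has $s_q\le8\theta_X$. We claim that $z_X$ is flat for $q$.

First, $\sum_jp_{q,j}^\sigma\le(4m_X)^{1-\sigma}$. By convexity, $q$ uses at least $4m_X$ routes, and all of them minimize (8).

Next we put (8) in the form (7). Set $v_r=\mathbb EG_Y(Z_r^X)-s_Y$. Lemma 2 gives $0\le v_r\le\omega_Y\le\Delta/2$. By (6) and (9), the cost (8) equals
$$\mathbb EG_Y(Z_0^X)+\tau_{q,j}+u_j+\frac1{N_X}\sum_{r=1}^j(z_X+v_r).$$
The first term does not depend on $j$, and $u$ is the sum of three vectors.

- One is the first sum in (6). Apply Lemma 2 to the constants $P_j=p_{q,j}$. It bounds the $1$-norm of this vector by $2(s_q+\omega_X)\le18\theta_X$.
- One is the error from replacing $Z_r^X-P_j^X+p_{q,j}$ by $Z_r^X$ in the second sum of (6). Apply Lemma 2 with $Z=Z_r^X-P_j^X$. The $j$-th entry is at most $2\omega_Y(p_{q,j}+\mathbb EP_j^X)$ in absolute value, so the $1$-norm is at most $4\omega_Y\le4\theta_X$.
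- One is $(L_{q,j}-\bar L_{q,j})_j$, whose $1$-norm is at most $\theta_X$ by (5).

Thus $\|u\|_1\le U$, which proves the claim.

At least $n/2-n/8-n/8=n/4$ commodities of type $X$ are active, satisfy (5), and do not have $z_X$ as a flat slope. By the claim, each of them has $s_q>8\theta_X$. Hence $s_X>2\theta_X$, contradicting (9). $\blacksquare$

*Proof of Theorem 2.* Put
$$C_X=\frac1n\sum_{q\text{ of type }X}\ \sum_jp_{q,j}L_{q,j},$$
so that the social cost is $n(d_{\mathrm h}C_{\mathrm h}+d_{\mathrm a}C_{\mathrm a})$. We need three estimates.

If every active commodity splits evenly among its routes, the expression in parentheses in (4) is at most $1/N_X+1/\kappa_X\le2/N_X$. This *uniform routing* therefore has
$$C_X\le2\gamma_X\Big(\frac2{N_X}\Big)^\sigma+2\gamma_YN_Y\Big(\frac2{N_Y}\Big)^\sigma=O\Big(\frac{\theta_X}{m_X}D_X^{-\sigma}+\theta_YD_Y^{1-\sigma}\Big). \tag{10}$$

In any routing, the term $r=0$ of the second sum in (6) gives $\bar L_{q,j}\ge s_Y$. At least $3n/4$ commodities of type $X$ are active and satisfy (5). Hence
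$$s_Y>\theta_Y\quad\Longrightarrow\quad C_X\ge3\theta_Y/8. \tag{11}$$

Finally, $L_{q,j}\ge\gamma_Xp_{q,j}^\sigma$, and Jensen's inequality gives $\sum_jp_{q,j}^{\sigma+1}\ge(\sum_jp_{q,j}^\sigma)^{\sigma/(\sigma-1)}$. Averaging over $q$ and using convexity yields $C_X\ge\gamma_X(s_X/\gamma_X)^{\sigma/(\sigma-1)}$. Hence
$$s_X>\theta_X\quad\Longrightarrow\quad C_X=\Omega(\theta_X/m_X). \tag{12}$$

(a) For a positive integer $D$, take for both types
$$D_X=D,\qquad\theta_X=d_X=1,\qquad\kappa_X=384\,bD^{4-\nu}.$$
Then $N_X=384D^3$, condition (3) holds, and the asymmetry is $384\,bD^{4-\nu}$.

By (10), $C^*=O(nD^{1-\sigma})$. By Proposition 1 and (11), all fixed tolls leave an equilibrium of cost at least $3n/8$. The ratio is $\Omega(D^{\sigma-1})$, and $4-\nu=\max\{3,5-\sigma\}$.

(b) Take
$$D_{\mathrm a}=D,\qquad D_{\mathrm h}=\big\lceil D^{(\sigma+2)/(\sigma-1)}\big\rceil,\qquad\theta_{\mathrm a}=1,\qquad\theta_{\mathrm h}=D^2.$$
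Then $m_{\mathrm a}=384$, $N_{\mathrm a}=384D$, and $N_{\mathrm h}=384D^2D_{\mathrm h}^3$. Set
$$\kappa_{\mathrm a}=bN_{\mathrm a}D_{\mathrm h},\qquad\kappa_{\mathrm h}=bN_{\mathrm h}D,\qquad d_{\mathrm h}=1,\qquad d_{\mathrm a}=\kappa_{\mathrm a}.$$
Condition (3) holds because $D_{\mathrm h}^\nu\ge D$.

By (4), the ratio $w_e^{\mathrm h}/w_e^{\mathrm a}$ is $1$ on copies of the roads $(\mathrm a,i,r)$. On copies of the roads $(\mathrm h,i,r)$ it is
$$\kappa_{\mathrm a}\kappa_{\mathrm h}=(384b)^2D^4D_{\mathrm h}^4=O\big(D^{(8\sigma+4)/(\sigma-1)}\big).$$
So the asymmetry is one-sided.

By (10), the uniform routing has $C_{\mathrm a}=O(D^{-\sigma})$ and $C_{\mathrm h}=O(D^{1-\sigma})$. Since $d_{\mathrm a}\ge D$, we get $C^*=O(nd_{\mathrm a}D^{-\sigma})$. The equilibrium of Proposition 1 has $C_{\mathrm a}=\Omega(1)$, by (11) if $s_{\mathrm h}>\theta_{\mathrm h}$ and by (12) if $s_{\mathrm a}>\theta_{\mathrm a}$. The ratio is therefore $\Omega(D^\sigma)$.

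In each part, take the largest $D$ for which the asymmetry is at most $k$. This gives the stated exponents. If no such $D$ exists, then $k$ is bounded in terms of $\sigma$, and a single road suffices once $c_\sigma$ is small enough. $\blacksquare$

*Remark 1.* The proof uses only the route totals $\tau_{q,j}$. It therefore covers subsidies, and tolls that depend on a vehicle's source, destination, or entire path.

*Remark 2.* Zero parameters are not essential. Apply Lemma 1 with $\varepsilon/2$, give every road a sufficiently small free-flow latency, and give each connecting road sufficiently small equal weights. Then (5) and the cost estimates still hold.

*Example.* Take the usual degree $\sigma=4$. On parallel roads, Theorem 1 guarantees a factor below $2.16$ for every $k$. In general networks, Theorem 2 forces a factor $\Omega(k)$, or $\Omega(k^{1/3})$ under one-sided asymmetry. The optimum can still be made *an* equilibrium [4, Proposition 1], so this loss comes from other equilibria that the tolls cannot remove.

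## IV. CONCLUSION AND FUTURE WORK

With two vehicle types, fixed differentiated tolls keep the worst equilibrium within a factor independent of $k$ if latencies are affine, if the network is homogeneous, or if the roads are parallel. We showed that when all three assumptions are dropped, the loss can grow polynomially in $k$ at every degree above one.

Three questions remain.

- We do not show that the exponents in Theorem 2 are sharp. For $\sigma\ge2$, our lower bound has exponent $(\sigma-1)/3$, while the untolled upper bound [5] has exponent $\sigma$.
- The construction uses many source-destination pairs to keep routes from recombining. We do not know whether a single pair suffices.
- Our networks are large and $c_\sigma$ is small. Theorem 2 describes growth in $k$, and does not determine the loss at the moderate asymmetries expected in practice.
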